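# Fast Rates in Adversarial Online Convex Optimization Need a Coin or a Second Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature of the feasible set yields logarithmic regret in online convex optimization (OCO) when the losses are linear and adversarial, or convex and i.i.d. We determine what happens when they are convex and adversarial. We impose a Bernstein condition with parameter $B$ on each time window. It covers curved feasible sets and mixable losses, and it holds with $B=O(1+R)$ for every class of losses on which regret $R$ is attainable. Up to factors polynomial in the dimension and $\ln T$, the minimax regret of deterministic learners that see one gradient per round is $\min\{\sqrt T,B^{2/3}T^{1/3}\}$. For smooth losses it is $\min\{\sqrt T,B^{3/4}T^{1/4}\}$, and the lower bound already holds for quadratics. One random bit per round, or a second gradient, reduces the regret to $B$. Thus, on mixable losses in a large fixed dimension, a randomized learner has regret $O(\ln^3T)$, while every deterministic one-gradient learner suffers $\Omega(T^{0.33})$. The lower bounds come from the query complexity of Brouwer fixed points.

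## 1 Introduction

In OCO, a learner chooses points $x_1,\dots,x_T$ from a convex body $K\subset\mathbb R^d$. After choosing $x_t$, it pays $f_t(x_t)$ for a convex function $f_t$ and receives a subgradient $\nabla f_t(x_t)$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{u\in K}\sum_{t=1}^Tf_t(u).$$
Gradient descent guarantees $O(\sqrt T)$ regret [1], and curved losses allow $O(\ln T)$ [2].

A curved feasible set can replace curved losses. Huang et al. [3] proved this for adversarial linear losses whose averages stay away from zero. Tsuchiya and Ito [4] proved it for convex losses in stochastic environments, possibly corrupted, under a local *sphere-enclosed* condition. They used universal algorithms such as MetaGrad and Maler [5, 6], and they identified the stochastic assumption as a limitation of their approach.

It is natural to hope that a better analysis, or a better universal algorithm, would remove that assumption. MetaGrad, Maler and recent successors [7, 8] are deterministic and use one gradient per round. Neither feature looks restrictive, since averaging a random decision never increases a convex loss, and one gradient suffices for all the classical rates. We show that the two features together are an obstruction.

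**Contributions of this paper.** We call a loss sequence *$B$-Bernstein* if, on every time window, squared loss differences from that window's best decision are controlled by the excess loss (Definition 3). The best decision may move from window to window. Put
$$\mathcal R_1(B)=\min\{\sqrt T,\;B^{2/3}T^{1/3}\},\qquad \mathcal R_2(B)=\min\{\sqrt T,\;B^{3/4}T^{1/4}\}.$$

**Theorem 1** (informal version of Theorems 6 and 11). *On $B$-Bernstein sequences, the minimax regret of deterministic one-gradient learners is $\tilde\Theta(\mathcal R_1(B))$. For smooth losses it is $\tilde\Theta(\mathcal R_2(B))$.*

The lower bound holds on the Euclidean ball. It uses a fixed sequence from a class that is unknown to the learner, and every sequence from this class is $B$-Bernstein. The difficulty disappears when either feature is dropped.

**Theorem 2** (informal version of Theorem 12). *Regret $\tilde O(B)$ is attained, without knowledge of $B$, by a one-gradient learner that tosses one coin per round. It is also attained by a deterministic learner that queries two gradients per round.*

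We know of no earlier polynomial separation between deterministic and randomized learners for ordinary static regret with gradient feedback. Table 1 compares the bounds.

**Table 1.** Tildes hide polynomials in $d$ and $\ln T$, and lower bounds are shown for $d\ge\max\{9,\ln T\}$. In the first three rows, $K$ is a ball and $L$ bounds the norm of the average gradient from below.

| Reference | Losses | Learner | Regret |
|---|---|---|---|
| [3] | adversarial, linear | deterministic, one gradient | $O(L^{-1}\ln T)$ |
| [4] | i.i.d., convex | deterministic, one gradient | $O(L^{-1}\ln T)$ |
| Cor. 8 | adversarial, convex, $L=\tilde\Theta(T^{-1/4})$ | deterministic, one gradient | $\tilde\Omega(\sqrt T)$ |
| Thms. 6, 11 | $B$-Bernstein | deterministic, one gradient | $\tilde\Theta(\mathcal R_1(B))$ |
| Thms. 6, 11 | $B$-Bernstein, smooth | deterministic, one gradient | $\tilde\Theta(\mathcal R_2(B))$ |
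| Thm. 12 | $B$-Bernstein, $B\le\sqrt T$ | randomized, or two gradients | $\tilde\Theta(B)$ |

## 2 Preliminaries

Norms are Euclidean unless marked otherwise. We write $P_W$ for orthogonal projection onto $W$, and $r_+=\max\{r,0\}$. The horizon $T\ge3$ is known, and $\ell=d\ln T$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ below are universal.

### 2.1 Online convex optimization

We rescale so that $K$ has diameter at most 1 and the losses have subgradients of norm at most 1. A loss is *smooth* if its gradient is 1-Lipschitz.

A *one-gradient learner* sees $\nabla f_t(x_t)$. Our lower bounds also let it see $f_t(x_t)$. A *two-gradient learner* may query a subgradient of $f_t$ at one further point of $K$. Unless stated otherwise, $f_t$ may depend on the past but not on the learner's coin in round $t$.

### 2.2 Assumptions on loss functions

For an interval $I\subseteq[T]$, let $z_I$ minimize $\sum_{t\in I}f_t$ over $K$, and put
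$$\Delta_I(x)=\sum_{t\in I}\big(f_t(x)-f_t(z_I)\big),\qquad V_I(x)=\sum_{t\in I}\big(f_t(x)-f_t(z_I)\big)^2 .$$

**Definition 3.** For $B\ge1$, a sequence is *$B$-Bernstein* if the minimizers can be chosen so that
$$V_I(x)\le B\Delta_I(x)+B^2\qquad\text{for all intervals } I \text{ and all } x\in K.$$

This is an individual-sequence form of the Bernstein condition used in [9]. Every sequence is $\sqrt T$-Bernstein. The next proposition, proved in Appendix B, shows that curvature implies the condition, and that the condition is necessary for fast rates on a class.

**Proposition 4.**

(i) *Suppose that $\Delta_I(x)\ge\mu|I|\,\|x-z_I\|^q$ for all $I$ and $x$, where $q\ge2$. Then the sequence is $B$-Bernstein for $B=\max\{1,\mu^{-\frac1{q-1}}T^{\frac{q-2}{2(q-1)}}\}$.*

(ii) *Let $\mathcal F$ be $\eta$-mixable [10] with $\eta\le1$. That is, for every distribution $\pi$ on $K$, some $z\in K$ satisfies $f(z)\le-\eta^{-1}\ln\mathbb E_\pi e^{-\eta f}$ for all $f\in\mathcal F$. Then sequences from $\mathcal F$ are $(5/\eta)$-Bernstein.*

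(iii) *Suppose that some learner has expected regret at most $R\ge0$ on every sequence of at most $T$ losses from $\mathcal F$. It may know $\mathcal F$ and observe entire loss functions. Then all these sequences are $66(1+R)$-Bernstein.*

Part (i) covers curved feasible sets. Suppose that each window average has gradient norm at least $L$ at its minimizer. The inequalities in [4] give $q=2$ and $\mu=L/(2\rho)$ when $K$ is sphere-enclosed there with radius $\rho$. They give $\mu=\kappa L/4$ when $K$ is $(\kappa,q)$-uniformly convex.

### 2.3 Existing lower bounds for fixed points

Call a map $F:[-1,1]^n\to[-1,1]^n$ *admissible* if it is $\omega$-Lipschitz in $\|\cdot\|_\infty$. Call $y$ an *approximate fixed point* if $\|F(y)-y\|_\infty\le1/\omega$. We use the following weak forms of two known results.

**Theorem 5.** *There is a universal $c>0$ such that the following hold for $n\ge3$ and $\omega\ge1/c$.*

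(a) (Hirsch, Papadimitriou and Vavasis [11]) *A deterministic algorithm that finds an approximate fixed point of every admissible $F$ needs at least $(c\omega)^{n-2}$ evaluations of $F$ in the worst case.*

(b) (Babichenko [12]) *If $n\ge1/c$, every randomized algorithm that makes at most $2^{cn}$ evaluations fails with probability at least $1/3$ on some admissible $F$.*

## 3 Regret lower bounds

**Theorem 6.** *There is a universal constant $C$ with the following property. Let $k\in\{1,2\}$, $d\ge9$ and $B\ge1$, and let $K$ be a Euclidean ball of diameter 1. For every deterministic one-gradient learner there are losses $f_1,\dots,f_T$ such that*
$$\mathrm{Reg}_T\ge\frac{\mathcal R_k(B)}{C\,T^{C/d}\sqrt{\ln T}},$$
*and every sequence of at most $T$ losses from $\{f_1,\dots,f_T\}$ is $B$-Bernstein. For $k=2$, the losses are smooth convex quadratics.*

Each $f_t$ will be linear on an affine subspace that contains $x_t$ and passes next to a hidden comparator. The learner therefore sees only a linear game. Averages of losses from distant decisions are curved because these subspaces diverge.

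Averages from nearby decisions need a common drift, which lets the ball supply the curvature. To prevent the learner from profiting, the drift must turn against it away from the origin. By Brouwer's theorem, such a drift field has a zero. By Theorem 5, the learner cannot find it.

### 3.1 A linear game that hides a fixed point

We work on the unit ball and rescale at the end. Decrease $B$, if necessary, so that $\mathcal R_k(B)=B^{\frac{k+1}{k+2}}T^{\frac1{k+2}}$. For a large constant $C_0\ge70$, set
$$n=\min\{\lfloor (d-1)/2\rfloor,\lceil\ln T\rceil+4\},\qquad \omega=C_0T^{8/n},\qquad \beta=\frac1{20n\omega^2},$$
$$L=\beta(B/T)^{\frac k{k+2}},\qquad \delta=L^{1/k},\qquad a=\sqrt{BL}.$$
Then $n\ge4$, $\omega=O(T^{24/d})$ and $a,L,\delta\le1$. Moreover,
$$a\sqrt T=\sqrt\beta\,\mathcal R_k(B),\qquad L\delta T\le\beta a\sqrt T.\tag{1}$$

Identify $\mathbb R^n$ with the last $n$ coordinates of $\mathbb R^d$, and let $x_t'$ be the corresponding part of $x_t$. Let $\mathrm{clip}$ denote projection onto $[-1,1]^n$. Given an admissible $F$, simulate the learner as follows.

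1. Put $w_t=x_t'/(4\omega^2\sqrt n\,\delta)$ and evaluate $F(\mathrm{clip}\,w_t)$. Stop if $\mathrm{clip}\,w_t$ is an approximate fixed point.
2. Put $\phi_t=\Psi(w_t)/\|\Psi(w_t)\|$, where $\Psi(w)=w-F(\mathrm{clip}\,w)$.
3. Choose $\sigma_t\in\{\pm1\}$ to maximize $\sigma x_{t,1}+U_t(S_{t-1}+\sigma)$. Here $S_t=\sigma_1+\dots+\sigma_t$, and $U_t(S)=\mathbb E|S+Z_{T-t}|/\sqrt2$, where $Z_m$ is a sum of $m$ independent fair signs.
4. Return the gradient $g_t=a\sigma_te_1+L\phi_t$ and the value $\langle g_t,x_t\rangle$.

This is a deterministic fixed-point algorithm that makes at most $T<(c\omega)^{n-2}$ evaluations. By Theorem 5(a), we can fix an $F$ for which it never stops in step 1.

Clipping is nonexpansive in $\|\cdot\|_\infty$ and fixes the values of $F$. Hence $\|\Psi(w_t)\|>1/\omega$ for every $t$. Also, $\Psi$ is $2\omega\sqrt n$-Lipschitz, and
$$\langle\phi_t,w_t\rangle=\|\Psi(w_t)\|+\langle\phi_t,F(\mathrm{clip}\,w_t)\rangle\ge-\sqrt n .$$
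Consequently, for all $s,t$,
$$\delta\|\phi_s-\phi_t\|\le\|x_s-x_t\|,\qquad \langle\phi_t,x_t\rangle\ge-4n\omega^2\delta.\tag{2}$$

The two candidate values in step 3 average to $U_{t-1}(S_{t-1})$. Telescoping gives
$$\sum_t\sigma_tx_{t,1}+|S_T|/\sqrt2\ge U_0(0)\ge\sqrt{T/6}.$$
Choose a sign $\varsigma$ with $\varsigma S_T=-|S_T|$, and let $u=(\varsigma,v,0)/\sqrt2$ for a unit vector $v\in\mathbb R^{d-1-n}$. By (1) and (2), whatever $v$ is,
$$\sum_t\langle g_t,x_t-u\rangle\ge a\sqrt{T/6}-4n\omega^2L\delta T\ge a\sqrt T/5.\tag{3}$$

### 3.2 Convex losses with the same feedback

For a small $\zeta\in(0,L/(8\omega^4)]$, define
$$\theta(x)=1+\zeta-\langle u,x\rangle,\qquad \theta_t=\theta(x_t),\qquad p_t=P_{u^\perp}x_t/\theta_t,\qquad e=P_{u^\perp}e_1 .$$
Note that $\|e\|=1/\sqrt2$, and that $\phi_t$ is orthogonal to both $u$ and $e$.

Draw $v$ uniformly. Then draw a uniformly random orthogonal decomposition $u^\perp=W\oplus W'$ with $\dim W=\lfloor(d-1)/2\rfloor$. With probability at least $1-T^{-2}$, the following hold for all $s,t$:

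- **(G1)** $\operatorname{dist}(u,\operatorname{span}\{x_s,x_t\})\ge1/\omega$.
- **(G2)** $\|P_W(p_s-p_t)\|\ge\|p_s-p_t\|/\omega$.
- **(G3)** $\|P_{W'}\xi\|\ge\|\xi\|/\omega$ for every $\xi\in\operatorname{span}\{e,\phi_t\}$.

Indeed, project a uniform unit vector of $\mathbb R^m$ onto a fixed subspace of dimension $j\ge m/3$. The result has norm at most $r$ with probability at most $(3r)^j$ [13, Lemma 2.2]. For (G1), apply this to $v$ and the orthogonal complement of the middle coordinate blocks of $x_s,x_t$. For (G2), apply it by rotation invariance. For (G3), apply it with $r=2/\omega$ to a $(1/\omega)$-net of the unit circle with at most $7\omega$ points. The total failure probability is at most $126T^2(6/\omega)^{n-2}\le T^{-2}$. Fix $v$ and $W$ satisfying (G1)–(G3).

By (G1), we have $1/(2\omega^2)\le\theta_t\le3$ and $\|p_t\|\le2\omega^2$. With $\bar u=(1+\zeta)u$, we can write $p_t=u+(x_t-\bar u)/\theta_t$. Therefore
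$$p_s-p_t=\frac{x_s-x_t}{\theta_s}+(x_t-\bar u)\Big(\frac1{\theta_s}-\frac1{\theta_t}\Big).$$
Taking the component orthogonal to $x_s$ and $x_t$ gives $|1/\theta_s-1/\theta_t|\le\omega\|p_s-p_t\|$. Substituting back gives $\|x_s-x_t\|\le3(1+3\omega)\|p_s-p_t\|\le\omega^2\|p_s-p_t\|$. Together with (2) and (G2), this yields
$$\|P_W(p_s-p_t)\|\ge\delta\,\omega^{-3}\|\phi_s-\phi_t\|.\tag{4}$$

Write $A_t(x)=x-\theta(x)p_t$, which is affine in $x$. Define convex functions on $\mathbb R^d$ by
$$
\begin{aligned}
k=1:&\quad f_t(x)=\langle g_t,x\rangle+\omega^9N_t(x)+N_t(x)^2, & N_t(x)&=\big(\|P_WA_t(x)\|-\zeta^2\big)_+,\\
k=2:&\quad f_t(x)=\langle g_t,x\rangle+N_t(x)^2, & N_t(x)&=\big(\|P_WA_t(x)\|^2+\langle e,A_t(x)\rangle^2\big)^{1/2}.
\end{aligned}
$$
Since $A_t(x_t)$ is a multiple of $u$, the loss $f_t$ is differentiable at $x_t$, with value $\langle g_t,x_t\rangle$ and gradient $g_t$. On these losses the learner therefore repeats the simulated run.

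We also have $N_t(u)\le4\omega^2\zeta$. For sufficiently small $\zeta$, inequality (3) gives
$$\mathrm{Reg}_T\ge a\sqrt T/6.\tag{5}$$

### 3.3 Every average is curved

**Lemma 7.** *Let $\mathbb E$ denote expectation over an arbitrary distribution of $t\in[T]$. Let $z$ minimize $\bar f=\mathbb Ef_t$ over the unit ball, and let $\Delta(x)=\bar f(x)-\bar f(z)$. For every $x$ in the ball,*
$$\mathbb E\big(f_t(x)-f_t(z)\big)^2\le\omega^{O(1)}B\,\Delta(x)+16(k-1)L^2 .$$
*If $k=1$, every subgradient of $\bar f$ at every point of the ball has norm at least $L/(2\omega)$.*

*Proof.* Put $\xi=x-z$ and $\bar\phi=\mathbb E\phi_t$. We first record what the subgradient bound implies whenever it holds. By optimality, some nonzero subgradient $g$ at $z$ then satisfies $z=-g/\|g\|$. Hence
$$\Delta(x)\ge\|g\|(1-\langle z,x\rangle)\ge\frac{L}{4\omega}\|\xi\|^2 .\tag{6}$$

The $W'$-component of any subgradient of $\bar f$ equals $P_{W'}(\tau e+L\bar\phi)$ for some real $\tau$. When $k=1$, we have $\tau=a\mathbb E\sigma_t$.

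*Concentrated drifts.* Suppose that $\|\bar\phi-\phi_t\|\le1/(2\omega)$ for some $t$. By (G3), the $W'$-component has norm at least
$$\|\tau e+L\phi_t\|/\omega-L/(2\omega)\ge L/(2\omega).$$
So the subgradient bound and (6) hold, for both values of $k$.

*Spread drifts.* Otherwise, $\mathbb E\|\phi_s-\phi_t\|\ge1/(2\omega)$ for independent $s,t$. By (4) and the triangle inequality, every $y\in\mathbb R^d$ and $\lambda\in\mathbb R$ satisfy
$$\mathbb E\|P_W(y-\lambda p_t)\|\ge|\lambda|\,\delta/(4\omega^4).\tag{7}$$

Consider first $k=1$, so that $\delta=L$. If $|\tau|\ge3\omega L$, then (G3) shows that the $W'$-component has norm at least $3L/\sqrt2-L>L$. We may thus assume that the linear part of $\bar f$ has gradient norm at most $4\omega L$.

Let $m=\mathbb E\|P_WA_t(x)\|$. By (7), $m\ge\theta(x)L/(4\omega^4)\ge2\zeta^2$. The point $x^\circ=x-P_Wx+\theta(x)u$ satisfies $N_t(x^\circ)=0$ for all $t$, and
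$$\|x-x^\circ\|\le m+(2\omega^2+1)\theta(x)\le9\omega^6m/L .$$
The nonlinear part of $\bar f$ vanishes at $x^\circ$ and is at least $\omega^9m/2$ at $x$. By convexity, its subgradients at $x$ have norm at least $\omega^3L/18\ge5\omega L$. As $x$ was arbitrary, the subgradient bound and (6) hold again.

Now consider $k=2$, so that $\delta^2=L$. The quadratic part of $\bar f$ is
$$Q(\xi)=\mathbb E\Big[\|P_W(\xi+\langle u,\xi\rangle p_t)\|^2+\big\langle e,\xi+\langle u,\xi\rangle p_t\big\rangle^2\Big],$$
and optimality of $z$ gives $\Delta(x)\ge Q(\xi)$. By (7), $|\langle u,\xi\rangle|\le4\omega^4\sqrt{Q(\xi)}/\delta$. We also have $|\langle e,\xi\rangle|\le\sqrt{Q(\xi)}+2\omega^2|\langle u,\xi\rangle|$. Since $e_1=e+\langle e_1,u\rangle u$, it follows that $\xi_1^2\le\omega^{O(1)}\Delta(x)/L$.

*The variance.* Recall that $a^2=BL$ and $\|\xi\|\le2$. In all cases we obtain
$$\mathbb E\langle g_t,\xi\rangle^2\le2a^2\xi_1^2+2L^2\|\xi\|^2\le\omega^{O(1)}B\Delta(x)+8(k-1)L^2 .$$
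For the nonlinear part, $N_t$ is nonnegative and convex. The term $N_t^2$ therefore gives
$$\bar f(z)\le\bar f\Big(\frac{x+z}2\Big)\le\frac{\bar f(x)+\bar f(z)}2-\frac14\mathbb E\big(N_t(x)-N_t(z)\big)^2 .$$
Thus $\mathbb E(N_t(x)-N_t(z))^2\le2\Delta(x)$. On the ball, the nonlinear part of $f_t$ is an $\omega^{O(1)}$-Lipschitz function of $N_t$. Combining the two parts proves the lemma. ∎

*Proof of Theorem 6.* Take any sequence of at most $T$ of these losses, and apply Lemma 7 to the empirical distribution of a window $I$. Since $L^2T\le B$ when $k=2$, we get $V_I\le\omega^{O(1)}B\Delta_I+16B$.

The Lipschitz constants, and the smoothness constants when $k=2$, are $\omega^{O(1)}$. Shrink the ball to diameter 1 and divide the losses by a sufficiently large fixed power of $\omega$. The losses are then normalized and Definition 3 holds. By (1) and (5), the regret is at least $\omega^{-O(1)}n^{-1/2}\mathcal R_k(B)$. ∎

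The construction has three further consequences, proved in Appendix C. The last concerns the adversarial protocol of [4], in which $f_t$ may depend on $x_t$.

**Corollary 8.**

(i) *For $k=B=1$, the class in Theorem 6 can be taken to be 1-mixable.*

(ii) *For $d\ge\max\{9,\ln T\}$, every deterministic one-gradient learner has regret $\Omega(\sqrt{T/\ln T})$ on some sequence with the following property: every convex combination of its losses has subgradient norm $\Omega(T^{-1/4}/\ln T)$ throughout the ball.*

(iii) *For large $T$ and $d\ge C\ln T$, an environment that sees $x_t$ before choosing $f_t$ can force expected regret $\Omega(\mathcal R_k(B)/\sqrt{\ln T})$ on any randomized one-gradient learner. It uses only $B$-Bernstein sequences, which are smooth when $k=2$.*

Under the gradient condition in (ii), the bounds of [3] for linear losses and of [4] for i.i.d. losses are $\tilde O(T^{1/4})$. No deterministic one-gradient algorithm extends them to adversarial convex losses.

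## 4 Regret upper bounds

### 4.1 Two base learners

All our algorithms divide time into blocks and keep an *anchor* fixed within each block. The first base learner chooses the blocks and the anchors. Its regret is small once the positive part in each block is slightly discounted.

**Lemma 9.** *There is a universal $\kappa_0>0$ such that, for all $\varepsilon\in(0,1]$ and $w\ge1$, a deterministic online procedure does the following. Given vectors $h_t$ of norm at most 1, it forms consecutive blocks $I_j$ and fixes $c_j\in K$ at the start of $I_j$. Let $J$ be the number of finished blocks, and let $r_j(u)=\sum_{t\in I_j}\langle h_t,c_j-u\rangle$. Then, for every $u\in K$,*
$$\sum_j\big(r_j(u)-\varepsilon r_j(u)_+\big)\le\frac{3\ell w}{\kappa_0\varepsilon}-\kappa_0\varepsilon wJ ,$$
*where the sum includes a possible unfinished last block.*

*Proof.* A centered real log-concave variable $Y$ with standard deviation $\sigma$ satisfies $\Pr(|Y|>s\sigma)\le e^{1-s}$ [14]. Hence $\mathbb EY^4=O(\sigma^4)$, and Hölder's inequality gives $\mathbb EY_+=\frac12\mathbb E|Y|=\Omega(\sigma)$. Also, $\mathbb E[Y^2e^{|Y|}]=O(\sigma^2)$ for $\sigma\le1/4$. Since $e^s\le1+s+s^2e^{|s|}$, there is a universal $\kappa_0\le1/4$ such that
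$$\mathbb Ee^{Y-\varepsilon Y_+}\le e^{-\kappa_0\varepsilon\sigma}\qquad\text{whenever }\sigma\le\kappa_0\varepsilon.\tag{8}$$

Let $\eta=\kappa_0\varepsilon/(2w)$, let $\pi_1$ be uniform on $K$, and let $c_j$ be the mean of $\pi_j$. Finish block $j$ as soon as the standard deviation of $r_j$ under $\pi_j$ reaches $w$. One round changes this standard deviation by at most 1, so it never exceeds $2w$. Then update
$$\pi_{j+1}\propto\pi_j\exp\big(\eta(r_j-\varepsilon(r_j)_+)\big).$$
The exponent is concave, so each $\pi_j$ is log-concave. Thus $\eta r_j$ is a centered log-concave variable under $\pi_j$.

Let $H(u)$ be the sum in the lemma. Applying (8) to each block gives $\mathbb E_{\pi_1}e^{\eta H}\le e^{-\eta\kappa_0\varepsilon wJ}$. Since $H$ is $T$-Lipschitz, it is at least $H(u)-1$ on $(1-1/T)u+K/T$. This set has $\pi_1$-measure $e^{-\ell}$. Therefore $H(u)\le\ell/\eta+1-\kappa_0\varepsilon wJ$. ∎

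The second base learner works inside a block and earns the discount. Bounds of the following type are known [15]. We include a short proof that combines Prod [16], the multiscale normalization of [15], and the volume argument of [17].

**Lemma 10.** *Given $c\in K$, there is a deterministic learner that chooses $y_t\in K$ before seeing $g_t$, where $\|g_t\|\le1$, with the following guarantee. Over at most $T$ rounds, for all $z\in K$ and $\gamma\in(0,1/2]$,*
$$\sum_t\langle g_t,y_t-z\rangle\le\gamma\sum_t\langle g_t,z-c\rangle^2+O(\ell/\gamma).$$

*Proof.* The claim is trivial for $\gamma<1/T$, so by rounding it suffices to treat $\gamma\in\mathcal G=\{2^{-i}:1\le i\le\lceil\log_2T\rceil\}$. Let $q_t(x)=\langle g_t,x-c\rangle$. Let $\mu_1$ be the distribution on $\mathcal G\times K$ with density proportional to $\gamma^2$. Play $y_t=\mathbb E_{\mu_t}x$ and update
$$d\mu_{t+1}=(1-\gamma q_t(x))\,e^{\gamma\lambda_t}\,d\mu_t,$$
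where $\lambda_t\in\mathbb R$ makes the total mass 1. For $\Phi_t=\mathbb E_{\mu_t}[1/\gamma]$, we have
$$\Phi_t-q_t(y_t)=\mathbb E_{\mu_{t+1}}[e^{-\gamma\lambda_t}/\gamma]\ge\Phi_{t+1}-\lambda_t .$$
Since $\Phi_1\le4$, this gives $\sum_tq_t(y_t)\le\sum_t\lambda_t+4$.

On $(1-1/T)z+K/T$, we have $1-\gamma q_t(x)\ge(1-1/T)(1-\gamma q_t(z))$. Also, $\ln(1-s)\ge-s-s^2$ for $|s|\le1/2$. The final mass of this set at rate $\gamma$ is therefore at least
$$\tfrac14\gamma^2\exp\Big(-\ell+\gamma\sum_t\lambda_t-\gamma\sum_tq_t(z)-\gamma^2\sum_tq_t(z)^2\Big).$$
This mass is at most 1, and taking logarithms finishes the proof. ∎

We now combine Lemma 10 with Definition 3. Consider a block $I$ with anchor $c$, and put $z=z_I$. Run the learner of Lemma 10 on the gradients $g_t=\nabla f_t(x_t)$ from a subset $N\subseteq I$ of the rounds. Define the linearization errors
$$b_t(x)=f_t(x)-f_t(x_t)-\langle g_t,x-x_t\rangle\in[0,2],\qquad b(x)=\sum_{t\in N}b_t(x).$$
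For every $x\in K$,
$$\langle g_t,x-c\rangle=f_t(x)-f_t(c)+b_t(c)-b_t(x).\tag{9}$$
Hence $\sum_{t\in N}\langle g_t,z-c\rangle^2\le2V_I(c)+4b(c)+4b(z)$. On a $B$-Bernstein sequence, Lemma 10 with $\gamma=1/(32B)$ then gives
$$\sum_{t\in N}\langle g_t,y_t-z\rangle\le\tfrac1{16}\Delta_I(c)+\tfrac18\big(b(c)+b(z)\big)+O(\ell B).\tag{10}$$

### 4.2 Matching upper bounds for deterministic learners

**Theorem 11.** *Given $B$, a deterministic one-gradient learner has regret $O(\mathcal R_1(\ell^2B))$ on every $B$-Bernstein sequence. If the losses are known to be smooth, regret $O(\mathcal R_2(\ell^2B))$ is attainable.*

These bounds match Theorem 6 in both $B$ and $T$. The learner stays close enough to its anchor for its gradients to describe the losses there.

*Proof.* Let $k=2$ for smooth losses and $k=1$ otherwise. If $\mathcal R_k(\ell^2B)=\sqrt T$, use gradient descent. Otherwise, put $\varepsilon=(\ell^2B/T)^{1/(k+2)}\le1$.

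Run Lemma 9 with parameters $(\varepsilon/2,w)$, where $w$ is chosen below. In each block, restart Lemma 10 at the anchor $c$. Play
$$x_t=(1-\varepsilon)c+\varepsilon y_t,$$
and give $g_t=\nabla f_t(x_t)$ to both base learners.

Fix a block $I$ and take $N=I$. Since $\|x_t-c\|\le\varepsilon$, we have $b(c)\le2\varepsilon^k|I|$. Summing (9) at $x=z$ and adding (10) gives, for a universal $C_1\ge1$,
$$\sum_{t\in I}\langle g_t,y_t-c\rangle\le-\tfrac12\Delta_I(c)+C_1\big(\ell B+\varepsilon^k|I|\big).$$
Fix $u\in K$ and put $r=\sum_{t\in I}\langle g_t,c-u\rangle$. By (9), $r_+\le\Delta_I(c)+b(u)$. Therefore
$$
\begin{aligned}
\sum_{t\in I}\big(f_t(x_t)-f_t(u)\big)&=r+\varepsilon\sum_{t\in I}\langle g_t,y_t-c\rangle-b(u)\\
&\le r-\tfrac\varepsilon2r_++C_1\varepsilon\ell B+C_1\varepsilon^{k+1}|I|.
\end{aligned}
$$
Choose $w=2C_1\ell B/\kappa_0$ and sum over the blocks. The negative term in Lemma 9 cancels the charge $C_1\varepsilon\ell B$ of every finished block. What remains is $O(\ell^2B/\varepsilon+\varepsilon^{k+1}T)$, which is the claimed bound. ∎

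### 4.3 Fast rates with a coin or a second gradient

The term $\varepsilon^{k+1}T$ is the price of not observing the gradient at the anchor. A second query supplies that gradient, and a coin supplies a random sample of it.

**Theorem 12.** *There are a deterministic two-gradient learner and a randomized one-gradient learner, neither depending on $B$, with regret $O(d^2B\ln^3T)$ on all $B$-Bernstein sequences. The randomized learner tosses one fair coin per round, and its bound holds in expectation.*

The linear dependence on $B\le\sqrt T$ is optimal. Any sequence with at most $B^2$ nonzero losses is $B$-Bernstein, so the usual random-sign construction forces regret $\Omega(B)$.

By Proposition 4(i), the stochastic rates of [4] for sphere-enclosed and uniformly convex sets extend, up to $O(d^2\ln^3T)$, to adversarial sequences whose window averages meet their curvature conditions. By Proposition 4(iii), both learners are within this factor of $1+R$ on every class with minimax regret $R$. Theorem 6 rules out such a guarantee for deterministic one-gradient learners.

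*Proof.* *Anchors.* Run Lemma 9 with $\varepsilon=1/10$ and $w=1$. After every $\lceil9\ell/(\kappa_0\varepsilon)^2\rceil$ finished blocks, double $w$ and restart it. A completed stage contributes at most $-6\ell w/(\kappa_0\varepsilon)$, which cancels the largest possible contribution of the next stage. No block finishes once $w>T$. Hence there are $M=O(\ell\ln T)$ blocks, and for every $u\in K$,
$$\sum_j\psi(r_j(u))\le O(\ell),\qquad \psi(r)=r-r_+/10.\tag{11}$$
The function $\psi$ is increasing and 1-Lipschitz.

*Algorithms.* Restart Lemma 10 at the anchor $c$ in each block.

- The two-gradient learner plays $y_t$. It gives $\nabla f_t(y_t)$ to Lemma 10 and $h_t=\nabla f_t(c)$ to the anchor procedure.
- On heads, the randomized learner plays $y_t$, updates Lemma 10, and sets $h_t=0$. On tails, it plays $c$ and sets $h_t=\nabla f_t(c)$.

*One block.* In a block $I$, let $N$ be the set of rounds in which $y_t$ is played. Put
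$$\Delta^N(x)=\sum_{t\in N}\big(f_t(x)-f_t(z_I)\big),\qquad D=\sum_{t\in N}\big(f_t(y_t)-f_t(z_I)\big).$$
Subtracting $b(z_I)$ from (10) gives $D\le\frac1{16}\Delta_I(c)+\frac18b(c)+O(\ell B)$. Lemma 10 with comparator $c$ gives $b(c)\le\Delta^N(c)-D+O(\ell)$. Together,
$$D\le\tfrac1{18}\Delta_I(c)+\tfrac19\Delta^N(c)+O(\ell B).\tag{12}$$
Let $u$ be the best decision in hindsight, and put $\Sigma_c=\sum_j\Delta_{I_j}(c_j)$ and $\Sigma_u=\sum_j\Delta_{I_j}(u)$. Both are nonnegative.

*Two gradients.* Here $N=I$, so (12) gives $\mathrm{Reg}_T\le\Sigma_c/6-\Sigma_u+O(M\ell B)$. Convexity gives $r_j(u)\ge\Delta_{I_j}(c_j)-\Delta_{I_j}(u)$. By (11), it follows that $0.9\,\Sigma_c\le\Sigma_u+O(\ell)$. Thus $\mathrm{Reg}_T\le O(M\ell B)$.

*One coin.* Let $\chi_t\in\{\pm1\}$ be the coin. For fixed $x,z$, let $X_t=f_t(x)-f_t(z)$, which is determined before $\chi_t$. For every real $\lambda$, the process $\exp\big(\lambda\sum\chi_tX_t-\frac{\lambda^2}2\sum X_t^2\big)$ is a supermartingale.

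Take $\lambda=\pm1/(5B)$, and apply a union bound over all intervals and all pairs from a $(1/T)$-net of $K$. With probability at least $1-1/T$,
$$\Big|\sum_{t\in I}\chi_tX_t\Big|\le\frac1{10B}\sum_{t\in I}X_t^2+O(\ell B)$$
for all $I$ and all $x,z\in K$. Passing from the net to $K$ changes each sum by only $O(1)$. Setting $z=z_I$ gives
$$\big|\Delta^N(x)-\tfrac12\Delta_I(x)\big|\le\tfrac1{20}\Delta_I(x)+O(\ell B).\tag{13}$$

The regret in block $I$ equals $D+\Delta_I(c)-\Delta^N(c)-\Delta_I(u)$. By (12) and (13),
$$\mathrm{Reg}_T\le0.72\,\Sigma_c-\Sigma_u+O(M\ell B).$$
On the other hand, convexity and (13), applied to the rounds with tails, give
$$r_j(u)\ge0.45\,\Delta_{I_j}(c_j)-0.55\,\Delta_{I_j}(u)-O(\ell B).$$
By (11), $0.405\,\Sigma_c\le0.55\,\Sigma_u+O(M\ell B)$. Since $0.72\cdot0.55<0.405$, we conclude that $\mathrm{Reg}_T\le O(M\ell B)$. The failure event adds at most 1 to the expectation. ∎

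## 5 Conclusion

Against adversarial convex losses, the fast rates suggested by curvature are attainable with a coin or a second gradient. Without either, logarithmic regret degrades to $T^{1/3}$, or to $T^{1/4}$ for smooth losses, and both exponents are tight.

The lower bounds lose a factor $T^{O(1/d)}$, so the rates in very small dimensions remain open. Our upper bounds depend polynomially on $d$, whereas the stochastic bounds of [4] can be dimension-free. Theorem 11 assumes that $B$ is known. Finally, our algorithms use exact integrals of log-concave densities, and we have not analyzed their running time.

## References

1. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
2. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
3. R. Huang, T. Lattimore, A. György, Cs. Szepesvári. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *JMLR*, 2017.
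4. T. Tsuchiya, S. Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. NeurIPS, 2024.
5. T. van Erven, W. Koolen, D. van der Hoeven. MetaGrad: Adaptation using multiple learning rates in online learning. *JMLR*, 2021.
6. G. Wang, S. Lu, L. Zhang. Adaptivity and optimality: A universal algorithm for online convex optimization. UAI, 2019.
7. P. Zhao, Y.-H. Yan, H. Yu, Z.-H. Zhou. Adaptivity and universality: Problem-dependent universal regret for online convex optimization. arXiv:2511.19937.
8. K. Asgari. Gradient-only online convex optimization with a single quadratic leader. arXiv:2610.00190.
9. W. Koolen, P. Grünwald, T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. NeurIPS, 2016.
10. V. Vovk. A game of prediction with expert advice. *JCSS*, 1998.
11. M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 1989.
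12. Y. Babichenko. Query complexity of approximate Nash equilibria. *JACM*, 2016.
13. S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.
14. L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
15. L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: A new expert algorithm and its applications. COLT, 2021.
16. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
17. A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
18. T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.
19. B. Bilodeau, J. Negrea, D. Roy. Relaxing the i.i.d. assumption: Adaptively minimax optimal regret via root-entropic regularization. *Annals of Statistics*, 2023.
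20. S. Bubeck, Y. T. Lee, R. Eldan. Kernel-based methods for bandit convex optimization. STOC, 2017.
21. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
22. U. Sherman, T. Koren. Lazy OCO: Online convex optimization on a switching budget. COLT, 2021.
23. E. Hazan, S. Kale. Computational equivalence of fixed points and no regret algorithms, and convergence to equilibria. NeurIPS, 2007.
24. A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## A Additional related work

**Conditions for fast rates.** The analyses in [4, 9] bound a variance term by the expected excess loss over one fixed optimal decision. That step is unavailable when the optimal decision moves. Van Erven et al. [18] relate the Bernstein condition to mixability, and Proposition 4(ii) and Corollary 8(i) follow their ideas. Vovk's aggregating algorithm exploits mixability when the class is known and entire losses are observed [10]. Bilodeau et al. [19] study adaptation to an unknown convex set of loss distributions in the experts problem. Paying for restarts with negative regret, as we do, is an idea from bandit convex optimization [20].

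**Determinism and fixed points.** Randomization is known to help in finite-sum optimization [21] and in OCO with a switching budget [22]. Hazan and Kale [23] connect fixed points to regret against transformations of the decisions, whereas our reduction concerns regret against a fixed decision. Choosing the losses after simulating the learner is the resisting-oracle method of [24].

## B Proof of Proposition 4

(i) Let $r=\|x-z_I\|$, so that $V_I(x)\le|I|r^2$. If $r\le B/\sqrt T$, this is at most $B^2$. Otherwise, $\mu Br^{q-2}\ge\mu B^{q-1}T^{-(q-2)/2}\ge1$, and so $V_I(x)\le B\Delta_I(x)$.

(ii) Take $\pi$ uniform on $\{x,z_I\}$, and put $X_t=f_t(x)-f_t(z_I)\in[-1,1]$. Mixability provides a point $z$ such that, for all $t\in I$,
$$f_t(z)-f_t(z_I)\le X_t/2-\eta^{-1}\ln\cosh(\eta X_t/2)\le X_t/2-\eta X_t^2/10 .$$
The left sides have a nonnegative sum. Hence $V_I(x)\le5\Delta_I(x)/\eta$.

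(iii) Put $\Gamma=1+R$. Let $X=f_t(x)-f_t(z_I)$ for a uniformly random $t\in I$, with mean $m\in[0,1]$ and variance $\sigma^2\le1$. We claim that
$$\sigma^2\le65\Gamma m+64\Gamma^2/T .$$
We may assume that $\sigma^2>64\Gamma^2/T$. Then $n=\lceil64\Gamma^2/\sigma^2\rceil$ satisfies $n\le T$ and $n\le65\Gamma^2/\sigma^2$.

Give the learner $n$ independent uniform draws from the window, and let $S$ be the sum of the corresponding copies of $X$. The learner's expected loss is at least that of $z_I$. Therefore
$$R\ge\mathbb E(-S)_+\ge\tfrac12\mathbb E|S-nm|-nm .$$
We have $\mathbb E(S-nm)^4\le3n^2\sigma^4+4n\sigma^2\le4n^2\sigma^4$. Hölder's inequality then gives $\mathbb E|S-nm|\ge\sigma\sqrt n/2\ge4\Gamma$. Hence $nm\ge\Gamma$, which proves the claim. Finally,
$$V_I(x)=|I|(\sigma^2+m^2)\le66\Gamma\Delta_I(x)+64\Gamma^2 .\qquad∎$$

## C Proof of Corollary 8

(i) Let $P$ be a distribution on the normalized losses, and let $z_P$ minimize $\mathbb E_Pf$. By Lemma 7, the variable $X=f(x)-f(z_P)\in[-1,1]$ satisfies $\mathbb E_PX^2\le\mathbb E_PX$. Thus $\mathbb E_Pe^{-X}\le1$ for every $x$. For any $\pi$, Jensen's inequality gives
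$$\mathbb E_P\big[f(z_P)+\ln\mathbb E_\pi e^{-f}\big]\le0 .$$
The class is finite and its members are convex. The minimax theorem therefore yields a single $z$ with $f(z)\le-\ln\mathbb E_\pi e^{-f}$ for every $f$ in the class.

(ii) Take $k=1$ and $B=T^{1/4}$, and use the subgradient bound in Lemma 7. Here $\omega=O(1)$ and $n=O(\ln T)$.

(iii) Repeat the construction with $n$ a large multiple of $\ln T$ and $\omega$ a large constant. Replace step 3 by independent fair signs. By Theorem 5(b), there is an $F$ for which the simulation completes all $T$ rounds with probability at least $1/3$. Let $\nu$ be the number of rounds it completes.

The environment draws all $T$ signs in advance and sets $\varsigma=-\operatorname{sign}S_T$, breaking ties with a fair coin. It then draws $v$ and $W$. Since $f_t$ depends only on these choices and on $x_t$, it can be produced online.

The environment switches permanently to zero losses as soon as step 1 stops, or one of (G1)–(G3) fails for the indices seen so far. Lemma 7 applies to the nonzero losses, so the normalized sequence is always $B$-Bernstein. Except with probability $T^{-2}$, the switch occurs only when the simulation stops. The exceptional event changes the expected regret by $O(1/T)$.

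In the simulation, both $x_t$ and the event $\{t\le\nu\}$ are determined before $\sigma_t$. Hence $\mathbb E\sum_{t\le\nu}\sigma_tx_{t,1}=0$. By symmetry of the remaining signs, $-\varsigma S_\nu$ has nonnegative conditional mean given the history at $\nu$. Therefore
$$\mathbb E[-\varsigma S_\nu]\ge\mathbb E\big[|S_T|\mathbf 1\{\nu=T\}\big]=\Omega(\sqrt T),$$
because $\Pr(|S_T|\le\sqrt T/10)\le1/6$ for large $T$. After decreasing $\beta$ by a constant factor, inequality (3), summed over $t\le\nu$, holds in expectation with a smaller universal constant. The bound follows as in Theorem 6. ∎
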